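# ESCAPING SPURIOUS ZEROS OF FINITE ORDER WITH A NORMALIZED CONJUGATE GRADIENT DIRECTION

Claude

*Autonomous unpublished manuscript*

Zhang, Yu and Yao study a double inertial subgradient extragradient method with a conjugate gradient direction for Lipschitz quasi-monotone variational inequalities, assuming that the operator has no zero in the feasible set. We ask when the conjugate gradient term can replace this assumption in $\mathbb R^d$, for problems with a Minty solution and a residual bounded away from zero at infinity. If the safeguard in the conjugate parameter is positive, no vanishing parameter sequence can replace it. Suppose instead that the safeguard is zero and the parameters form a sawtooth with slopes $h_j\to0$ and a fixed period of at least $m+2$. If the non-Minty zeros are interior points, near which the operator is $C^m$ and at which it vanishes to order at most $m$ along lines, then $\sum h_j^{m+1}=\infty$ forces the iterates to approach the Minty solution set from every starting point. An example shows that this condition is necessary for every even $m\ge6$ and nonincreasing $h_j$. For isolated zeros with growth of even order $m$, the exact condition is $\sup_j j^{1/(m-1)}\sum_{i\ge j}h_i^m=\infty$.

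**Keywords:** variational inequality, quasi-monotone operator, Minty solution, conjugate gradient direction, lower bound

**MSC2020:** 47H05, 47J20, 47J25, 65K15

## 1. Introduction

Let $C\subset\mathbb R^d$ be nonempty, closed and convex, and let $F:\mathbb R^d\to\mathbb R^d$ be continuous. The variational inequality problem (VIP) and its Minty formulation have the solution sets

$$S=\{x\in C:\langle F(x),y-x\rangle\ge0\ \ \forall y\in C\},\qquad S_D=\{x\in C:\langle F(y),y-x\rangle\ge0\ \ \forall y\in C\}.$$

For quasi-monotone $F$, the set $S$ is the union of $S_D$ and

$$Z=\{z\in C\setminus S_D:F(z)=0\}.$$

We call the points of $Z$ *spurious zeros*. For example, when $x^3$ is minimized over $[-1,1]$, the minimizer is the Minty solution and the inflection point is a spurious zero.

Censor, Gibali and Reich [3] replaced the second projection in Korpelevich's method [8] by a projection onto a half-space. Yao, Iyiola and Shehu [11] added two inertial steps. Arzuka, Chaipunya and Kumam [1, 2] used conjugate gradient-type directions in the prediction step. Zhang, Yu and Yao [13] combined these devices, with the prediction

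$$d_{n+1}=-F(w_n)+\frac{\Gamma_n}{\max\{\|d_n\|,\psi\}}\,d_n,\qquad y_n=P_C(w_n+\lambda_nd_{n+1}),$$

where $\psi>0$ and $\Gamma_n\to0$. Their Theorem 4.1 asserts convergence to a point of $S_D$ provided that $F$ has no zero in $C$.

The results known to us for unnormalized extragradient-type methods that allow spurious zeros also allow them as limits. Liu and Yang [9] obtain a limit in $S$ when $Z$ is finite, and Wang, Liu and Yang [10] replace finiteness by a separation condition. The double projection method of Ye and He [12] also converges to a point of $S$. In quasiconvex minimization, flat regions are classically crossed by normalizing the update itself and using diminishing steps (see [7]).

The memory term is treated as an error in [13]. We show that it can carry the iterates past spurious zeros, although the update is not normalized and the step sizes have a positive limit. Under Assumption 3.1 below, and for all inertial parameters allowed in [13], we prove the following.

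- If $\psi>0$, the method fails on a one-dimensional analytic problem, however slowly $\Gamma_n$ vanishes. It also fails for $\psi=0$ if $\Gamma_n$ is nonincreasing and the step sizes are not allowed to increase (Theorem 5.1).
- Let $\psi=0$ and let $\Gamma_n$ be a sawtooth with slopes $h_j$ and period at least $m+2$. If the spurious zeros are interior and have order at most $m$, then $\sum h_j^{m+1}=\infty$ implies $\operatorname{dist}(u_n,S_D)\to0$ from every start (Theorem 4.1). The set $Z$ may contain a hypersurface that separates the start from $S_D$. For even $m\ge6$, a fixed period and nonincreasing slopes, the condition is necessary (Theorem 5.2).
- If $\|F\|$ grows at least like $\|x-z\|^m$ at each spurious zero, with $F$ of class $C^m$ there and $m$ even, a weaker condition is necessary and sufficient for sawteeth of fixed period (Theorems 4.2 and 5.1).

For $h_j=j^{-s}$ the two thresholds are $s\le1/(m+1)$ and $s<1/(m-1)$. Periodic restarting of conjugate directions goes back to Fletcher and Reeves [4]. The second threshold is a discrete relative of Hille's oscillation criterion [6].

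## 2. Preliminaries

The letters $c$ and $K$ denote positive constants that may change from line to line.

**Definition 2.1.** *The operator $F$ is quasi-monotone if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y\in\mathbb R^d$.*

The product of a nonnegative function and a monotone operator is quasi-monotone.

**Definition 2.2.** *Let $m\ge2$ be an integer, let $z\in Z$, and let $F$ be of class $C^m$ near $z$.*

(i) *The zero $z$ has order at most $m$ if, for every $v\ne0$, the map $t\mapsto F(z+tv)$ has a nonzero derivative of some order at most $m$ at $t=0$.*

(ii) *The zero $z$ is $m$-isolated if $\|F(x)\|\ge c\|x-z\|^m$ near $z$ for some $c>0$.*

By Taylor's formula, (ii) implies (i). The next lemma is standard.

**Lemma 2.1.** *The projection $P_C$ is nonexpansive. For $x,g\in\mathbb R^d$, $y\in C$ and $\lambda>0$,*

(i) $\langle x-P_Cx,y-P_Cx\rangle\le0$;

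(ii) $\|P_Cx-y\|^2\le\|x-y\|^2-\|x-P_Cx\|^2$;

(iii) $\|x-P_C(x-g)\|\le(1+1/\lambda)\|x-P_C(x-\lambda g)\|$.

Part (i) of the following lemma is a quantitative form of the perturbation argument in [9, 13]. Part (iii) rests on Glaeser's inequality [5].

**Lemma 2.2.** *Let $F$ be continuous and quasi-monotone, and let $z\in C\setminus S_D$.*

(i) *There are $b\in C$ and $r>0$ such that*
$$\langle F(x),x-b\rangle\ge r\|F(x)\|\quad\text{for all }x\text{ near }z.\tag{1}$$
*In particular, $S\setminus S_D=Z$.*

*If $z$ is a spurious zero of order at most $m$, then also:*

(ii) *$F(x)/\|F(x)\|$ tends to a unit vector $\nu$ as $x\to z$ with $F(x)\neq0$, and $\langle\nu,z-b\rangle\ge r$;*

(iii) *$\|F(x')\|\le K(\|F(x)\|+\|x-x'\|^2)$ for $x,x'$ near $z$.*

*Proof.* (i) Choose $b\in C$ with $\langle F(b),z-b\rangle>0$. For some $r>0$ we have $\langle F(b'),x-b'\rangle>0$ whenever $\|b'-b\|\le r$ and $x$ is near $z$. Hence $\langle F(x),x-b'\rangle\ge0$, and minimizing over $b'$ gives (1). If $z\in S$, then $\langle F(z),z-b\rangle\le0$, so $F(z)=0$.

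(ii) Let $P$ be the first nonzero homogeneous term in the Taylor expansion of $F$ at $z$. By (1),
$$\langle P(v),z-b\rangle\ge r\|P(v)\|\quad\text{for all }v.$$
Applying this to $v$ and $-v$ shows that $P$ has even degree.

Suppose that $F/\|F\|$ has two distinct accumulation points $\nu',\nu''$ at $z$. The vectors $v$ with $\langle\nu',v\rangle>0>\langle\nu'',v\rangle$ form a nonempty open set. Fix such a $v$ and $t>0$, and take $x_i\to z$ with $F(x_i)/\|F(x_i)\|\to\nu'$. Then $\langle F(x_i),z+tv-x_i\rangle>0$ for large $i$. Quasi-monotonicity gives $\langle F(z+tv),v\rangle\ge0$ in the limit, and so $\langle P(v),v\rangle\ge0$. The same argument with $\nu''$ and $-v$ gives the opposite inequality.

Thus the polynomial $\langle P(v),v\rangle$ vanishes identically. It follows that
$$0=\langle P(v),v\rangle\ge\big(r-\|v-(z-b)\|\big)\|P(v)\|,$$
so $P$ vanishes on a ball. This contradiction shows that the limit $\nu$ exists, and (1) gives $\langle\nu,z-b\rangle\ge r$.

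(iii) Near $z$, the $C^2$ function $g=\langle F,\nu\rangle$ satisfies $\|F\|/2\le g\le\|F\|$. In particular $\nabla g(z)=0$. Let $K$ bound its Hessian near $z$. For $x$ near $z$,
$$0\le g\big(x-\nabla g(x)/K\big)\le g(x)-\|\nabla g(x)\|^2/(2K).$$
Taylor's formula now gives $g(x')\le2g(x)+K\|x-x'\|^2$. □

## 3. The Algorithm

**Assumption 3.1.**

(A1) $C\subset\mathbb R^d$ is nonempty, closed and convex.

(A2) $F:\mathbb R^d\to\mathbb R^d$ is quasi-monotone and $L$-Lipschitz, and $S_D\ne\emptyset$.

(A3) $\liminf_{\|x\|\to\infty}\|x-P_C(x-F(x))\|>0$.

Condition (A3) holds whenever $C$ is bounded. It implies that $S$ is compact.

**Algorithm 3.1.** Fix $\mu\in(0,1)$, $\lambda_1>0$, $\psi\ge0$, $p,\theta\in[0,1]$ and $\tau\in(0,1)$ with
$$(1-\tau)(1-\theta)^2>2\tau.\tag{2}$$
Take nonnegative sequences with $\Gamma_n\to0$ and $\sum\xi_n<\infty$. Given $u_0,u_1$, put $w_0=u_0$ and $d_1=-F(u_0)$. For $n\ge1$, let $\Delta_n=u_n-u_{n-1}$ and compute

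$$\begin{cases}
w_n=u_n+p\Delta_n,\qquad e_n=d_n/\max\{\|d_n\|,\psi\},\\
d_{n+1}=-F(w_n)+\Gamma_ne_n,\qquad y_n=P_C(w_n+\lambda_nd_{n+1}),\\
T_n=\{x:\langle w_n+\lambda_nd_{n+1}-y_n,x-y_n\rangle\le0\},\\
s_n=P_{T_n}(w_n-\lambda_nF(y_n)),\\
u_{n+1}=(1-\tau)(u_n+\theta\Delta_n)+\tau s_n,
\end{cases}$$

$$\lambda_{n+1}=\min\left\{\frac{\mu(\|w_n-y_n\|^2+\|s_n-y_n\|^2)}{2\langle F(w_n)-F(y_n),s_n-y_n\rangle},\ \lambda_n+\xi_n\right\}.\tag{3}$$

The quotient in (3) is read as $+\infty$ unless its denominator is positive. If $\psi=0$ and $d_n=0$, let $e_n$ be any accumulation point of $-F(x)/\|F(x)\|$ as $x\to w_{n-1}$ with $F(x)\ne0$, and let $e_n=0$ if there is none.

**Remark 3.1.** For $\psi>0$ this is the algorithm of [13], run without its stopping test. Condition (2) restates the parameter range of [13, Lemma 4.2]. We do not use the convergence theorem of [13].

**Definition 3.1.** *Partition the positive integers into consecutive blocks $I_j=\{n_j,\dots,n_j+N_j-1\}$ with $N_j\ge2$. The sequence $\{\Gamma_n\}$ is a sawtooth with slopes $h_j>0$ if*
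$$\Gamma_{n_j+i}=ih_j\quad(0\le i<N_j),\qquad N_j^2h_j\to0.$$
*It has period $N$ if $N_j=N$ for all $j$.*

Since $\Gamma_{n_j}=0$, each block begins with a restart of the direction.

## 4. Convergence Analysis

Assumption 3.1 is in force throughout this section. Put $\bar\lambda=\lambda_1+\sum\xi_n$. The quotient in (3) is at least $\mu/L$. Hence $\min\{\lambda_1,\mu/L\}\le\lambda_n\le\bar\lambda$, and
$$\lambda_{n+1}=\lambda_n+\xi_n\ \text{ for all }n\quad\text{if }\bar\lambda L\le\mu.\tag{4}$$
In all cases $\lambda_n-\sum_{i<n}\xi_i$ is nonincreasing, so $\lambda_n\to\lambda>0$. Define
$$\alpha=(1-\tau)\theta+\tau p<1,\qquad\sigma=\frac{\tau}{1-\alpha},\qquad v_n=u_n+\frac{\alpha}{1-\alpha}\Delta_n,$$
$$\omega_n=\|w_n-y_n\|,\qquad D_n=2\lambda_n\langle F(y_n),y_n-s_n\rangle-\|s_n-w_n\|^2.$$
The update of $u_n$ gives
$$\Delta_{n+1}=\alpha\Delta_n+\tau(s_n-w_n),\qquad v_{n+1}=v_n+\sigma(s_n-w_n).\tag{5}$$

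The first lemma adapts the energy estimate of [11, 13], keeping the sign of the memory term.

**Lemma 4.1.** *There are $\eta,\kappa,c_0>0$ such that the quantities*
$$E_n(x)=(1-\alpha)\|v_n-x\|^2+\eta\|\Delta_n\|^2,\qquad R_n=\kappa(\|\Delta_n\|^2+\|\Delta_{n+1}\|^2)-\tau D_n$$
*satisfy, for all $x\in C$ and all large $n$,*
$$E_{n+1}(x)\le E_n(x)-R_n-2\tau\lambda_n\langle F(y_n),y_n-x\rangle,\tag{6}$$
$$D_n\le-c_0(\omega_n^2+\|s_n-y_n\|^2)+2\lambda_n\Gamma_n\langle e_n,y_n-s_n\rangle.\tag{7}$$

*Proof.* Expanding $\|s_n-w_n\|^2$ gives
$$D_n=-\omega_n^2-\|s_n-y_n\|^2+2\langle w_n-\lambda_nF(y_n)-y_n,s_n-y_n\rangle.$$
The first vector in the inner product equals
$$(w_n+\lambda_nd_{n+1}-y_n)+\lambda_n(F(w_n)-F(y_n))-\lambda_n\Gamma_ne_n.$$
Using $s_n\in T_n$, rule (3) and $\lambda_n/\lambda_{n+1}\to1$, we obtain (7) with $c_0=(1-\mu)/2$.

Since $C\subset T_n$, Lemma 2.1(ii) gives
$$\|s_n-x\|^2\le\|w_n-x\|^2+D_n-2\lambda_n\langle F(y_n),y_n-x\rangle.$$
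Write $\phi_n=\|u_n-x\|^2$. We have
$$\phi_{n+1}=(1-\tau)\|u_n+\theta\Delta_n-x\|^2+\tau\|s_n-x\|^2-\tfrac{1-\tau}{\tau}\|\Delta_{n+1}-\theta\Delta_n\|^2,$$
$$\|u_n+t\Delta_n-x\|^2=(1+t)\phi_n-t\phi_{n-1}+t(1+t)\|\Delta_n\|^2\quad(t=\theta,p),$$
$$\|\Delta_{n+1}-\theta\Delta_n\|^2\ge(1-\theta)\|\Delta_{n+1}\|^2-\theta(1-\theta)\|\Delta_n\|^2.$$
With $A=(1-\tau)(1-\theta)/\tau$, these relations yield
$$\begin{aligned}\phi_{n+1}-\alpha\phi_n\le{}&\phi_n-\alpha\phi_{n-1}+(2+\theta A)\|\Delta_n\|^2-A\|\Delta_{n+1}\|^2\\&+\tau D_n-2\tau\lambda_n\langle F(y_n),y_n-x\rangle.\end{aligned}$$

By (2), $A>2+\theta A$ and $\tau<1/3$. Since $1-\alpha\ge(1-\tau)(1-\theta)$, we also have $(1-\alpha)A>2(1-\tau)>\alpha$. We may therefore choose $B$ with $\max\{2+\theta A,\alpha/(1-\alpha)\}<B<A$. For $\eta=B-\alpha/(1-\alpha)$,
$$E_n(x)=\phi_n-\alpha\phi_{n-1}+B\|\Delta_n\|^2.$$
Thus (6) holds with $\kappa=\min\{A-B,\,B-2-\theta A\}$. □

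Let
$$\mathcal E_n=\min_{x\in S_D}E_n(x)=(1-\alpha)\operatorname{dist}(v_n,S_D)^2+\eta\|\Delta_n\|^2.$$
By (6), (7) and Young's inequality, for large $n$,
$$\mathcal E_{n+1}\le\mathcal E_n-R_n,\qquad R_n\ge c(\|\Delta_n\|^2+\|\Delta_{n+1}\|^2+\omega_n^2)-K\Gamma_n^2.\tag{8}$$
The errors $\Gamma_n^2$ will in general not be summable. The next lemma shows that they can be dropped near a spurious zero of finite order.

For the rest of this section, $\psi=0$ and $\{\Gamma_n\}$ is a sawtooth. We say that an infinite family of blocks *collapses at $z$* if, along this family,
$$\max_{n\in I_j}\big(\|w_n-z\|+\|y_n-z\|\big)\to0.$$

**Lemma 4.2.** *Suppose that a family of blocks collapses at a spurious zero $z$ of order at most $m$. Then, for all $n$ in all sufficiently late blocks of the family,*
$$\Gamma_n+\|F(w_n)\|+\|F(y_n)\|\le K\omega_n,\qquad D_n\le-c\,\omega_n\|F(y_n)\|.\tag{9}$$
*In particular, $R_n\ge0$ for these $n$.*

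*Proof.* Take $b,r,\nu$ from Lemma 2.2. For small $\delta>0$, consider the closed convex cone
$$Q=\{x:\langle x,-\nu\rangle\ge(1-\delta)\|x\|\}.$$
Its unit vectors lie within $\sqrt{2\delta}$ of $-\nu$, and it contains $-F(x)$ for all $x$ near $z$. Some derivative of $F$ is nonzero throughout a neighbourhood of $z$, so $F$ vanishes on no ball there. Induction from the restart now shows that, in a late block, $e_n$ is a unit vector of $Q$ for every $n>n_j$.

For small $\delta$ and late blocks it follows that
$$\langle d_{n+1},b-y_n\rangle\ge\tfrac r2(\Gamma_n+\|F(w_n)\|).$$
On the other hand, Lemma 2.1(i) gives $\lambda_n\langle d_{n+1},b-y_n\rangle\le\omega_n\|b-y_n\|$. Together with Lipschitz continuity, this proves the first part of (9), with $K$ independent of $\delta$.

If $\langle F(y_n),y_n-s_n\rangle\le-\delta\omega_n\|F(y_n)\|$, the second part follows from the definition of $D_n$. Otherwise $F(y_n)\ne0$. Either $\Gamma_n=0$, or $e_n$ lies within $3\sqrt\delta$ of $-F(y_n)/\|F(y_n)\|$. In both cases
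$$\Gamma_n\langle e_n,y_n-s_n\rangle\le K\omega_n\big(\delta\omega_n+3\sqrt\delta\,\|y_n-s_n\|\big).$$
If $\delta$ was fixed small enough, (7) gives $D_n\le-c_0\omega_n^2/2\le-c\,\omega_n\|F(y_n)\|$. □

Put $\rho_j=\sum_{n\in I_j}R_n$.

**Lemma 4.3.** *Suppose that every spurious zero has order at most $m$.*

(i) *Every infinite family of blocks on which $\mathcal E_{n_j}\ge\varepsilon>0$ and $\rho_j\le h_j^2$ has a subfamily that collapses at a point of $Z$.*

(ii) *If $\operatorname{dist}(u_n,S_D)\not\to0$, then $\liminf_j\mathcal E_{n_j}>0$, $\rho_j\ge0$ for large $j$, and $\sum\rho_j<\infty$.*

*Proof.* (i) We have $\sum_{I_j}\Gamma_n^2\le N_j^3h_j^2$. By (8) and the Cauchy–Schwarz inequality,
$$\sum_{n\in I_j}(\|\Delta_n\|+\omega_n)\le KN_j^2h_j\to0.$$
Hence the points $v_n,w_n,y_n$ with $n\in I_j$ all lie within $o(1)$ of $w_{n_j}$. At the restart, $y_{n_j}=P_C(w_{n_j}-\lambda_{n_j}F(w_{n_j}))$. Lemma 2.1(iii) and (A3) show that a subsequence of $\{w_{n_j}\}$ converges to some $z\in S$. Since $(1-\alpha)\operatorname{dist}(z,S_D)^2\ge\varepsilon$, we have $z\in Z$.

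(ii) Fix $\varepsilon>0$. By (i) and Lemma 4.2, only finitely many $j$ satisfy both $\mathcal E_{n_j}\ge\varepsilon$ and $\rho_j<0$. By (8), the energy increases by at most $KN_j^3h_j^2=o(1)$ during a block. Therefore
$$\mathcal E_{n_{j+1}}\le\max\{\mathcal E_{n_j},2\varepsilon\}\quad\text{for large }j.$$
If $\liminf\mathcal E_{n_j}=0$, it follows that $\mathcal E_n\to0$, and hence $\operatorname{dist}(u_n,S_D)\to0$. So the lower limit is positive, and $\rho_j\ge0$ for large $j$. Summing (8) gives $\sum\rho_j<\infty$. □

**Theorem 4.1.** *Let Assumption 3.1 hold, and let every spurious zero have order at most $m$. Let $\psi=0$ and let $\{\Gamma_n\}$ be a sawtooth. Suppose that either*

(a) *$Z\subset\operatorname{int}C$ and $N_j\ge m+2$ for large $j$, or*

(b) *$C$ is a polyhedron and $N_j\to\infty$.*

*If*
$$\sum_jh_j^{m+1}=\infty,\tag{10}$$
*then $\operatorname{dist}(u_n,S_D)\to0$ for all starting points $u_0,u_1$.*

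*Proof.* Suppose that the conclusion fails. By (10) and Lemma 4.3, there is a family of blocks that collapses at some $z\in Z$ and satisfies $\rho_j=o(h_j^{m+1})$. All limits below are taken along this family, and we write $h=h_j$.

By Lemma 4.2,
$$R_n\ge\kappa\|\Delta_n\|^2+c\,\Gamma_n\|F(y_n)\|\qquad(n\in I_j).$$
By (7), also $R_{n_j}\ge\tau c_0\omega_{n_j}^2$. Thus, for each fixed $i\ge1$ with $i<N_j$,
$$\omega_{n_j}+\max_{n\in I_j}\|\Delta_n\|=o(h^{m/2}),\qquad\|F(y_{n_j+i})\|=o(h^m).\tag{11}$$

Put $y=y_{n_j}$ and $e=e_{n_j+1}$. By (9), (11) and Lipschitz continuity, both $w_{n_j+i}-y$ and $F(w_{n_j+i})$ are $o(h^{m/2})$. For $n=n_j+i$ we have $\Gamma_n\ge h$, so $d_{n+1}\neq0$ and
$$\|e_{n+1}-e_n\|\le2\|F(w_n)\|/\Gamma_n.$$
It follows that $\Gamma_ne_n=\Gamma_ne+o(h^{m/2})$. Hence the points
$$x_i=P_C(y+t_ie),\qquad t_i=i\lambda_{n_j+i}h,$$
satisfy $\|x_i-y_{n_j+i}\|=o(h^{m/2})$. Lemma 2.2(iii) and (11) give
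$$\|F(x_i)\|=o(h^m).\tag{12}$$

We next find $m+1$ of these points, with bounded indices, that are collinear and have mutual distances at least $ch$. In case (a) we have $x_i=y+t_ie$, and we take $i=1,\dots,m+1$.

In case (b), Lemma 2.1(i) gives $t_i\langle e,b-x_i\rangle\le\|x_i-y\|\,\|b-x_i\|$. Since $e\to-\nu$, there is a $\delta\in(0,1)$, depending only on $z$, such that for each fixed $i$ and all late blocks
$$\delta t_i\le\|x_i-y\|\le t_i.$$
Let $\ell$ be the number of nonempty faces of $C$, and fix an integer $M\ge4/\delta$. The points with $i=1,M,\dots,M^{\ell m}$ then have mutual distances at least $ch$. At least $m+1$ of them lie in the relative interior of one face. These are the projections of collinear points onto the affine hull of that face, so they are collinear.

Let $\hat v_j$ be a unit vector along the resulting line, and pass to a subfamily on which $\hat v_j\to\hat v$. Fix $k\le m$. By (12), the divided difference of $F$ at $k+1$ of the chosen points is $o(h^{m-k})$, so it tends to zero. All the points tend to $z$. By the mean value theorem for divided differences, applied to each component, the same quantity tends to
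$$\frac1{k!}\frac{d^k}{dt^k}F(z+t\hat v)\Big|_{t=0}.$$
Thus all these derivatives vanish, contrary to Definition 2.2(i). □

For analytic operators, the order $m$ need not be known.

**Corollary 4.1.** *Let $\psi=0$, $N_j=\lfloor\ln(j+7)\rfloor$ and $h_j=N_j^{-3}$. Suppose that Assumption 3.1 holds, that $F$ is real analytic, and that its zero set contains no line. If $C$ is a polyhedron or $Z\subset\operatorname{int}C$, then $\operatorname{dist}(u_n,S_D)\to0$ for all starting points.*

*Proof.* For every zero $z\in C$ and every unit vector $v$, some derivative of $t\mapsto F(z+tv)$ is nonzero at $0$. The nonvanishing of a given derivative is an open condition, and the pairs $(z,v)$ form a compact set. Hence one $m$ bounds all the orders. The schedule satisfies (10) for every $m$, and $N_j\to\infty$. □

Isolated zeros are passed with smaller slopes, and no geometric condition on $C$ is needed.

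**Theorem 4.2.** *Let Assumption 3.1 hold, and let every spurious zero be $m$-isolated. Let $\psi=0$ and let $\{\Gamma_n\}$ be a sawtooth of period $N\ge2$. If*
$$\sup_j\ j^{1/(m-1)}\sum_{i\ge j}h_i^m=\infty,\tag{13}$$
*then $\operatorname{dist}(u_n,S_D)\to0$ for all starting points.*

*Proof.* Suppose not. Then $\rho_j\to0$ by Lemma 4.3(ii). Since the period is fixed, (8) gives $\Delta_n\to0$ and $\omega_n\to0$. As in Lemma 4.3(i), the sequence $\{w_n\}$ is bounded and its cluster points lie in $Z$. Its cluster set is connected because $w_{n+1}-w_n\to0$. The set $Z$ is discrete, so $w_n\to z\in Z$, and Lemma 4.2 applies to all late blocks.

Take $b$ from Lemma 2.2 and set $G_n=E_n(b)-(1-\alpha)\|z-b\|^2$. Then $G_n\to0$. By (1) and (6), for large $n$,
$$G_n-G_{n+1}\ge R_n+c\|y_n-z\|^m\ge0.$$
For $n=n_j$ define
$$X_j=\|y_n-z\|+\|y_{n+1}-z\|+\omega_n+\|\Delta_n\|+\|\Delta_{n+1}\|.$$
Since $\Gamma_{n_j}=0$, $m\ge2$ and $X_j\to0$, the preceding inequality and (8) give
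$$G_{n_j}-G_{n_{j+1}}\ge cX_j^m.\tag{14}$$
Also $G_{n_j}\le KX_j$. Hence $0\le G_{n_{j+1}}\le G_{n_j}-cG_{n_j}^m$, which implies $G_{n_j}=O(j^{-1/(m-1)})$.

Finally, (9) gives $h_j\le K\omega_{n_j+1}\le KX_j$. Summing (14), we obtain
$$\sum_{i\ge j}h_i^m\le KG_{n_j}=O(j^{-1/(m-1)}),$$
contrary to (13). □

**Remark 4.1.** In these results, $\{u_n\}$ converges to a point of $S_D$ if $S_D$ is a singleton or if $\sum\Gamma_n^2<\infty$. In the latter case, (6) and (8) show that $E_n(x)$ converges for each $x\in S_D$, and we take $x$ to be a cluster point.

## 5. Lower Bounds and Examples

In this section $\mu,\lambda_1,p,\theta,\tau$ and $\{\xi_n\}$ are arbitrary admissible parameters.

**Theorem 5.1.** *Let $m\ge2$ be even and let $\Gamma_n\to0$. Suppose that one of the following holds:*

(i) *$\psi>0$;*

(ii) *$\psi=0$, $\xi_n\equiv0$ and $\{\Gamma_n\}$ is nonincreasing;*

(iii) *$\sup_n n^{1/(m-1)}\sum_{i\ge n}\Gamma_i^m<\infty$.*

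*Then there are $\varepsilon,R>0$ and a nondegenerate interval of starting points $u_0=u_1$ for which Algorithm 3.1, applied to*
$$F(x)=\frac{\varepsilon x^m}{1+x^m},\qquad C=[-R,R],$$
*satisfies $u_n>0$ for all $n$. This problem satisfies Assumption 3.1, has $S_D=\{-R\}$, and has a single spurious zero, which is $m$-isolated.*

*Proof.* The last sentence follows directly from the formula for $F$. Let $X=1+2\lambda_1\sup_n\Gamma_n$ and $u_0=u_1\in[X,X+1]$. Take $\varepsilon\le1$ so small that $\bar\lambda L\le\min\{\mu,1/2\}$. The constants below do not depend on $n$, $\varepsilon$ or the start.

First run the algorithm without the constraint. By (5),
$$v_{n+1}=v_n-\sigma\lambda_nF(y_n),\qquad\Delta_{n+1}=\alpha\Delta_n-\tau\lambda_nF(y_n)\le0.$$
In cases (i) and (iii), put $a_n=0$. In case (ii), $\lambda_n\equiv\lambda_1$ by (4), and we define $a_n$ by $a_n-\lambda_1F(a_n)=\lambda_1\Gamma_n$. This sequence is nonincreasing, and $0\le a_n\le2\lambda_1\Gamma_n$. Set $g_n=v_n-a_n$, so that $g_1\ge1$ and $g_n\le X+1$.

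We prove by induction that $g_n>0$ and $|\Delta_n|\le g_n$. It suffices to show at each step that
$$F(y_n)\le K\varepsilon g_n.\tag{15}$$
Indeed, for small $\varepsilon$, (15) gives
$$g_{n+1}\ge(1-K\varepsilon)g_n\ge g_n/2,\qquad|\Delta_{n+1}|\le(\alpha+K\varepsilon)g_n\le g_{n+1}.$$
The induction hypothesis gives $|w_n-a_n|\le Kg_n$. We also use $F(x)\le\varepsilon\min\{|x|,x^m\}$.

In case (i), the ratios $q_k=|d_k|/g_k$ satisfy $q_1\le1$ and $q_{k+1}\le2(K+\Gamma_kq_k/\psi)$ for $k<n$. They are uniformly bounded because $\Gamma_k\to0$. Hence $|y_n|\le Kg_n$, and (15) follows.

In case (ii), $e_n=-1$ for every $n$. Therefore
$$y_n=(w_n-\lambda_1F(w_n))-(a_n-\lambda_1F(a_n)),$$
and again $|y_n|\le Kg_n$.

In case (iii), put $r_n=n^{-1/(m-1)}$ and add $g_n\ge r_n/2$ to the induction hypothesis. Since $\Gamma_n^m\le Kr_n$,
$$F(y_n)\le K\varepsilon(g_n^m+\Gamma_n^m)\le K\varepsilon g_n.$$
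Let $k\le n$ be the last index with $g_k\ge r_k$. For small $\varepsilon$,
$$g_{n+1}\ge(1-K\varepsilon)r_k-K\varepsilon\sum_{i>k}(r_i^m+\Gamma_i^m)\ge r_k/2\ge r_{n+1}/2.$$

This completes the induction, and $u_n\ge v_n>0$. The points $w_n+\lambda_nd_{n+1}$ are uniformly bounded. For large $R$ they lie in $C$, so $T_n=\mathbb R$ and the constrained run coincides with the unconstrained one. □

We now show that (10) cannot be weakened. In the example, the iterates follow a manifold of zeros at speed $O(h_j^m)$. The look-ahead turns each step by an angle $O(h_j)$, and the manifold is tangent to the turned step as well. The iterates therefore stay close to it and gain only $O(h_j^{m+1})$ per block.

**Theorem 5.2.** *Let $m\ge6$ be even and let $\psi=0$. Let $\{\Gamma_n\}$ be a sawtooth of period $N$ with nonincreasing slopes and $\sum h_j^{m+1}<\infty$. Then there is a $C^\infty$ operator on $C=\mathbb R^m$ that satisfies Assumption 3.1, has $S_D=\{0\}$, has only spurious zeros of order at most $m$, and admits a starting point $u_0=u_1$ with $\liminf\|u_n\|>0$.*

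*Proof.* **Step 1: the operator.** Write $m=2q$ and identify $\mathbb R^m$ with $\mathbb C^q$. Products, quotients, exponentials and logarithms are taken componentwise. Put
$$a=(\mathrm i,2\mathrm i,\dots,q\mathrm i),\qquad V=\operatorname{span}_{\mathbb R}\{a,a^2,\dots,a^{q-1}\}.$$
The vectors $a,\dots,a^{2q}$ are linearly independent over $\mathbb R$, since a nonzero polynomial vanishing at $0,\pm\mathrm i,\dots,\pm q\mathrm i$ has degree greater than $2q$. As $q\ge3$, both $a$ and $a^2$ belong to $V$.

For $x$ with nonzero components, define
$$\Theta(x)=\operatorname{dist}(\log x,\ V+2\pi\mathrm i\,\mathbb Z^q).$$
This function is well defined and locally Lipschitz, and $\Theta(xx')\le\Theta(x)+\Theta(x')$. The space $V$ is spanned by vectors with integer real coordinates, so its distinct translates in this formula are uniformly separated. Thus $\Theta^2$ is smooth on $\{\Theta<\delta_0\}$ for some $\delta_0\in(0,1)$.

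Let $\Omega_\delta=\{\exp(ta+\zeta):t\in\mathbb R,\ \|\zeta\|\le\delta\}$, which is compact, and fix $\delta=\delta_0/4$. Choose a smooth $\chi$ with values in $[0,1]$, compact support in $\{\Theta<\delta_0\}$, and $\chi=1$ on $\Omega_{3\delta}$. Set
$$\varphi=\chi\Theta^2+1-\chi,\qquad F(x)=\varepsilon\varphi(x)\,ax.$$
Multiplication by $a$ is skew-symmetric and invertible. The function $\varphi$ is nonnegative and equals $1$ outside a compact set. Hence Assumption 3.1 holds and $S_D=\{0\}$. Fix $\varepsilon>0$ with $\bar\lambda L\le\mu$, so that (4) applies.

Let $z\in Z$ and $v\ne0$, and put $\zeta=v/z$. Then $\Theta(z)=0$ and
$$\log(z+tv)=\log z+\sum_{k\ge1}(-1)^{k-1}t^k\zeta^k/k.$$
At least one of $\zeta,\dots,\zeta^q$ lies outside $V$. Indeed, if $\zeta\in V$, then $\zeta=P(a)$ for a real polynomial with $P(0)=0$ and $1\le\deg P\le q-1$. The least $k$ with $k\deg P\ge q$ satisfies $k\le q$ and $k\deg P\le2q-2$, so $\zeta^k\notin V$. Consequently $\Theta(z+tv)\ge c|t|^q$ for small $t$. Since $\varphi\ge\Theta^2$ near $z$, the zero $z$ has order at most $m$.

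**Step 2: a majorant.** The logarithmic series gives $\Theta(1-ta)\le K_1t^q$ for small $t\ge0$. Choose $\Lambda\ge1$ with $K_1(2\bar\lambda/\Lambda)^q\le1/2$, and $\vartheta\in(0,1)$ with $\vartheta^m>\alpha$. Let $j(k)$ be the index of the block containing $k$, and put
$$H_n=\max_{k\le n}\vartheta^{n-k}\Lambda Nh_{j(k)}.$$
Then
$$H_n\ge\Lambda\Gamma_n,\qquad\vartheta H_n\le H_{n+1}\le H_n,\qquad W:=\sum_nH_n^{m+1}<\infty.$$

Multiplying a run for $(F,\Gamma_n/R)$ by $R$ gives a run for $(RF(\cdot/R),\Gamma_n)$. The rescaled operator has all the properties required in the theorem. We may therefore assume that $W$, and with it $H_1$, is as small as we wish. The constants below are independent of this scaling, of $n$ and of the start.

**Step 3: a truncated recursion.** At step $n$, replace $F$ by
$$F_n(x)=\varepsilon\min\{\varphi(x),H_n^m\}\,ax.$$
Use the step sizes (4), and after each restart $n=n_j$ set $e_{n+1}=-aw_n/\|aw_n\|$. Start from $u_0=u_1=\exp\zeta$, where $\zeta$ lies in the closed ball $\mathcal B$ of radius $\delta$ in $V^\perp$.

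We show by induction that $v_n\in\Omega_{2\delta}$ and $\|\Delta_n\|\le1$. Suppose that this holds up to step $n$. Then $w_k$ and $y_k$ are uniformly bounded for $k\le n$, and $F_k(w_k)$ and $F_k(y_k)$ are $O(H_k^m)$. By (5) and $\alpha<\vartheta^m$, both $\Delta_n$ and $\Delta_{n+1}$ are $O(H_n^m)$.

If $n$ is not a restart, $e_n$ is a normalized nonnegative combination of the vectors $-aw_k$ from earlier steps of its block. Each of these equals $-av_n+O(H_n^m)$, and $\|av_n\|\ge1/2$. In particular $d_{n+1}\ne0$ at such a step. At every step we obtain
$$w_n=v_n+O(H_n^m),\qquad y_n=(1-t_na)v_n+O(H_n^m),\tag{16}$$
where $t_n=\lambda_n\Gamma_n/\|av_n\|\le2\bar\lambda H_n/\Lambda$.

By (5), $v_{n+1}=v_n-\beta_nay_n$ with a real number $\beta_n=O(H_n^m)$. Therefore
$$\log(v_{n+1}/v_n)=-\beta_na+\beta_nt_na^2+O(H_n^{2m}).\tag{17}$$
The norms of the last two terms, summed over all steps so far, are at most $KW\le\delta$. Hence $v_{n+1}\in\Omega_{2\delta}$, and the induction is complete.

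**Step 4: the starting point.** Let $\Pi$ be the orthogonal projection onto $V^\perp$. It annihilates $a$ and $a^2$. By (17), the series
$$\Psi(\zeta)=\sum_{n\ge1}\Pi\log(v_{n+1}/v_n)$$
converges uniformly on $\mathcal B$, and $\|\Psi\|\le\delta$. Each term is continuous in $\zeta$. Brouwer's theorem gives a $\zeta\in\mathcal B$ with $\zeta=-\Psi(\zeta)$. For this start,
$$\Theta(v_n)\le\Big\|\sum_{k\ge n}\Pi\log(v_{k+1}/v_k)\Big\|\le K\sum_{k\ge n}H_k^{2m}\le KWH_n^{m-1}.$$
Since $m-1>q$ and $H_1$ is small, (16) shows that $w_n,y_n\in\Omega_{3\delta}$ and
$$\max\{\Theta(w_n),\Theta(y_n)\}\le\tfrac12H_n^q+O(H_n^{m-1})\le H_n^q.$$

Thus $\varphi(w_n)$ and $\varphi(y_n)$ are at most $H_n^m$, and the truncation never acts. The vector chosen after each restart is the one that Algorithm 3.1 prescribes, whether or not $F(w_n)=0$. The sequence is therefore a run of Algorithm 3.1. Since $v_n\in\Omega_{2\delta}$ and $\Delta_n\to0$, we have $\liminf\|u_n\|>0$. □

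Combining Theorems 4.1, 4.2, 5.1(iii) and 5.2 gives the exact thresholds.

**Corollary 5.1.** *Let $\psi=0$, let $m$ be even, and let $\{\Gamma_n\}$ be a sawtooth of period $N$. Consider finite-dimensional problems satisfying Assumption 3.1.*

(i) *Let $m\ge6$ and $N\ge m+2$, and let $\{h_j\}$ be nonincreasing. Then $\operatorname{dist}(u_n,S_D)\to0$ from every start, on every problem whose spurious zeros are interior and of order at most $m$, if and only if (10) holds.*

(ii) *Let $m\ge2$ and $N\ge2$. The same conclusion holds on every problem whose spurious zeros are $m$-isolated if and only if (13) holds.*

**Example 5.1.** Neither the finite order nor the alternative (a)/(b) can be removed from Theorem 4.1. Let $\psi=0$ and consider
$$C=[0,1]^2,\qquad F(x)=\frac{x_2^2}{1+x_2^2}\,(1,1),\qquad u_0=u_1=(1,0),$$
$$C=\{x\in\mathbb R^2:\|x\|\le1\},\qquad F(x)=\Big(\frac{\|x\|^2-1}{\|x\|^2+1}\Big)^2(1,0),\qquad u_0=u_1=(0,1).$$
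The unique Minty solutions are $(0,0)$ and $(-1,0)$, respectively. In the first problem $C$ is a polyhedron, but $F$ vanishes along an edge. In the second, all zeros have order at most $4$, but they fill the curved boundary. In both problems every $y_n$ is a zero of $F$. Hence $s_n=w_n$, and the iterates never move, whatever $\{\Gamma_n\}$ is.

## 6. Conclusion

With a positive safeguard, the nonvanishing hypothesis of [13] cannot be dropped. Without the safeguard, a sawtooth conjugate parameter carries the iterates past spurious zeros of finite order, provided that they are interior, or $m$-isolated, or the feasible set is polyhedral. Corollary 5.1 gives the exact rate at which the slopes may decay for two classes of such problems.

Our results are finite-dimensional and, outside the cases of Remark 4.1, concern the distance to $S_D$. The bad run in Theorem 5.2 has a specially chosen start, so a weaker condition may suffice for almost every start. Zeros of order at most $2$ are automatically $2$-isolated and are covered by Corollary 5.1(ii). For general zeros of order at most $4$, we do not know whether (10) is necessary.
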